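# Subsequential Limit Laws of Degenerate Quantum U-Statistics: Universality at a Pure State and a Dichotomy for All States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the variance theory of quantum U-statistics can be upgraded to a limit theorem when the estimated functional is degenerate, so that its first non-vanishing derivative at the true state has order $r\ge2$. All moments of the rescaled estimator are known to converge. We show that for $r\geq3$ nothing more holds in general. At a pure qubit state, for every $r\ge3$ and $\varepsilon>0$, we construct one kernel whose subsequential limit laws are $\varepsilon$-dense, in the Lévy distance, among all probability measures with the limiting moments. For large $r$, one kernel can be made to come within $\varepsilon$ of every law with mean zero and variance one. We also treat every finite-dimensional state, including those of full rank. All U-statistics that are degenerate of order $r$ at a given state converge in distribution if and only if $r\le2$ or the state is maximally mixed. In every other case, some kernel on $r+1$ copies has infinitely many subsequential limit laws.

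## I. Introduction

To attach a confidence level to an estimate one needs the distribution of the error, and a variance does not supply it. We consider this issue for a polynomial functional $f$ of a quantum state $\rho$, estimated from $n$ independent copies by measuring the quantum U-statistic $U_n$ of Guţă and Butucea [2].

Dasgupta, Warsi and Chatterjee [1] showed that $U_n$ is the only unbiased permutation-invariant observable for $f$. When the gradient of $f$ has positive variance, they proved Cramér–Rao efficiency and a Gaussian moderate deviation principle. For degenerate functionals they describe a hierarchy of variances: if the first non-vanishing derivative has order $r$, the variance is generally of order $n^{-r}$ and is governed by that derivative [1, Appendix C].

Classically, this hierarchy comes with a limit theorem. The variable $n^{r/2}(U_n-f)$ converges in distribution to a polynomial in Gaussian variables, which depends only on the leading term of the kernel [3], [4]. In the quantum case, [2] proves convergence of all moments. It obtains convergence in distribution for non-degenerate kernels and for kernels of order two, leaving the higher orders open. Kuperberg [5] proved convergence in distribution for polynomials of normalized sums in tracial states.

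We make two contributions. First, we show that convergence of moments is the strongest general conclusion available. Second, we identify the states and orders of degeneracy at which a limit theorem holds for every kernel.

### A. Universality at a Pure State

Let $\mathcal M_r$ be the set of probability measures whose moments are the vacuum moments of
$$\frac{a^r+(a^\dagger)^r}{\sqrt{r!}},$$
where $a$ is a bosonic annihilation operator. For $r\ge3$ this convex set is infinite-dimensional. We consider qubit functionals with a fixed leading term at $\rho=|0\rangle\langle0|$, for which every subsequential limit law belongs to $\mathcal M_r$.

Theorem 1 shows that the subsequential limit laws of a single such functional can be $\varepsilon$-dense in $\mathcal M_r$. Corollary 1 deduces that, for large $r$, they can be $\varepsilon$-dense among all laws with mean zero and variance one. The state, the functional and the kernel are fixed, and only the sample size varies. The standardized error of one estimator is then nearly Gaussian for infinitely many $n$, nearly a fair sign for infinitely many others, and nearly zero for infinitely many more.

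### B. A Dichotomy for Arbitrary States

The efficiency theory of [1] assumes a full-rank state, so one may ask whether purity causes the failure of convergence. Theorem 2 shows that it does not. For every $r\ge3$ and every state other than the maximally mixed one, an explicit functional of degree $r+1$ has infinitely many subsequential limit laws. In all remaining cases every kernel has a limit law.

### C. Resonances and Earlier Work

Our examples reduce to tridiagonal matrices of size proportional to $n$. The first entries of such a matrix determine the limiting moments, but the distant entries still affect the law. This sensitivity is known for higher-order squeezing operators, where different truncations or regularizations select different self-adjoint extensions [6], [7].

The new step is to cut the distant part of the matrix into blocks joined by weak links, and to bring all the blocks into resonance at once. This produces laws far beyond those of the self-adjoint extensions. A fixed point argument does the tuning for each large $n$, and Baire's theorem then gives one kernel that works for infinitely many $n$.

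Section II introduces the kernels, and Section III collects the tools for Jacobi matrices. Section IV proves the universality theorem and Section V proves the dichotomy. The appendices contain the proofs of three auxiliary lemmas.

## II. Degenerate Kernels and Their Moments

### A. Order of Degeneracy

A *kernel* is a permutation-invariant Hermitian operator $h$ on $(\mathbb C^d)^{\otimes k}$. Its functional and its U-statistic are
$$f(\sigma)=\operatorname{Tr}[h\sigma^{\otimes k}],\qquad U_n(h)=\binom nk^{-1}\sum_{\Lambda\subseteq[n],\,|\Lambda|=k}h_\Lambda .$$
Fix a state $\rho$, and call a matrix $X$ *centred* if $\operatorname{Tr}[\rho X]=0$. Splitting each tensor factor into its scalar and centred parts gives the Hoeffding decomposition [2],
$$U_n(h)=f(\rho)\,\mathbb I+\sum_{i=1}^k\binom ki U_n(h_i),$$
where $h_i$ lies in the $i$-fold tensor power of the space of centred matrices. For traceless $X$, the term of degree $i$ in $f(\rho+X)$ is $\binom ki\operatorname{Tr}[h_iX^{\otimes i}]$.

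**Definition 1 (Degeneracy and Limit Laws).** The *order of degeneracy* of $h$ at $\rho$ is the least $r\ge1$ with $h_r\ne0$. The *leading term* is $H=\binom krh_r$. We write $\mathcal L_n(h)$ for the law of the outcome of measuring $n^{r/2}(U_n(h)-f(\rho)\mathbb I)$ in the state $\rho^{\otimes n}$, and $\operatorname{Lim}(h)$ for the set of weak subsequential limits of these laws.

The next lemma is essentially due to Guţă and Butucea [2, Theorem 6.7]. Appendix A gives a short proof that also covers singular states.

**Lemma 1 (Convergence of Moments).** *For every $p\geq 1$, the $p$-th moment of $\mathcal L_n(h)$ converges to a number $\mathfrak m_p$ that depends only on $\rho$ and $H$. Moreover, $\mathfrak m_{2p}\le(2rp-1)!!\,\|H\|^{2p}$.*

In particular, the laws $\mathcal L_n(h)$ are tight, and every element of $\operatorname{Lim}(h)$ has the moments $\mathfrak m_p$.

### B. A Family of Tridiagonal U-Statistics

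From now on $r\ge3$, unless stated otherwise. Put $\tau=|1\rangle\langle0|$ and $\Pi=|1\rangle\langle1|$, and let $\mathsf S$ and $\mathsf N$ be the sums of $\tau$ and of $\Pi$ over the $n$ copies. For real polynomials $g$ and $v$, consider the functional
$$f(\sigma)=\frac{\sigma_{01}^r+\sigma_{10}^r}{\sqrt{r!}}\,g(\sigma_{11})+v(\sigma_{11}).\tag{1}$$
Its kernel is obtained by replacing $\sigma_{01},\sigma_{10},\sigma_{11}$ with $\tau,\tau^\dagger,\Pi$ on distinct copies, padding with identities, and symmetrizing.

Write $(t)_j=t(t-1)\cdots(t-j+1)$. For $g(t)=\sum_jg_jt^j$, set $g^{[N]}(t)=\sum_jg_j(t)_j/(N)_j$. Since $\tau^2=\tau\Pi=0$,
$$U_n=\frac{\mathsf S^r\,g^{[n-r]}(\mathsf N)+g^{[n-r]}(\mathsf N)\,(\mathsf S^\dagger)^r}{\sqrt{r!}\,(n)_r}+v^{[n]}(\mathsf N).\tag{2}$$

Now let $\rho=|0\rangle\langle0|$, and suppose that $g(0)=1$ and that $t^{r+1}$ divides $v$. Then $f(\rho)=0$, and the leading term is
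$$H_r=\frac{\tau^{\otimes r}+(\tau^\dagger)^{\otimes r}}{\sqrt{r!}}.$$
On the normalized symmetric vectors $|i\rangle$ with $i$ ones, we have $\mathsf S|i\rangle=\sqrt{(i+1)(n-i)}\,|i+1\rangle$. Hence $n^{r/2}U_n$ is tridiagonal on the vectors $|rm\rangle$. After changing the signs of some basis vectors, its off-diagonal and diagonal entries are
$$b_m=\frac{n^{r/2}\sqrt{(n-rm)_r}}{(n)_r}\binom{rm+r}{r}^{1/2}\bigl|g^{[n-r]}(rm)\bigr|,\qquad V_m=n^{r/2}v^{[n]}(rm).\tag{3}$$
The law $\mathcal L_n$ is the spectral measure of this matrix at the site $m=0$. It has mean zero and variance $n^r/(n)_r$.

For fixed $m$, as $n\to\infty$,
$$b_m\to\beta_m:=\binom{rm+r}{r}^{1/2},\qquad V_m\to0.\tag{4}$$
These are the entries of $(a^r+(a^\dagger)^r)/\sqrt{r!}$ on the Fock states $|rm\rangle$. The limiting moments are therefore those that define $\mathcal M_r$.

## III. Jacobi Matrices and the Moment Problem

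### A. Solutions at Zero Energy

Let $J$ be a Jacobi matrix on the sites $0,\dots,M$, with real diagonal entries $V_m$ and off-diagonal entries $b_m>0$. We call the pair $(m,m+1)$ *link $m$*. Set $b_{-1}=b_M=1$ by convention. A *solution* is a sequence satisfying
$$b_{m-1}y_{m-1}+V_my_m+b_my_{m+1}=0,\qquad0\le m\le M.\tag{5}$$
Let $\xi_m=(P_m,Q_m)^{\mathsf T}$ be the vector-valued solution with $\xi_{-1}=(0,-1)^{\mathsf T}$ and $\xi_0=(1,0)^{\mathsf T}$. Its Wronskian is constant:
$$b_m\det(\xi_m,\xi_{m+1})=1.\tag{6}$$

For $\operatorname{Im}z>0$ and $\xi\in\mathbb R^2$, define
$$F_\mu(z)=\int\frac{d\mu(\lambda)}{\lambda-z},\qquad R=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad T(\xi)=\mathbb I-zR\,\xi\xi^{\mathsf T}.$$
The matrix $R\xi\xi^{\mathsf T}$ has square zero, so $\det T(\xi)=1$. We say that a non-zero vector $u(z)\in\mathbb C^2$ *represents* $\mu$ if it is proportional to $(F_\mu(z),1)^{\mathsf T}$ for every such $z$.

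The following formula is classical [8], [9]. We prove it in Appendix B to fix the signs.

**Lemma 2 (Product Formula).** *The spectral measure of $J$ at site $0$ is represented by $T(\xi_0)T(\xi_1)\cdots T(\xi_M)R\,\xi_{M+1}$.*

We use two continuity properties. First, telescoping gives
$$\Bigl\|\prod_mT(\xi_m)-\prod_mT(\xi'_m)\Bigr\|\le|z|\,e^{|z|\sum_m(|\xi_m|^2+|\xi'_m|^2)}\sum_m\bigl\|\xi_m\xi_m^{\mathsf T}-\xi'_m\xi_m'^{\mathsf T}\bigr\|.\tag{7}$$
Second, suppose that $u_n$ represents $\mu_n$, that the second moments of $\mu_n$ are bounded, and that $u_n(z)\to u(z)\neq0$ for every $z$. Then $\mu_n$ converges weakly to a probability measure represented by $u$. This follows from the bound $|F_{\mu_n}(z)|\le1/\operatorname{Im}z$ and the Stieltjes continuity theorem.

The next lemma is a uniform version of the Turán determinant argument of Máté and Nevai [10]. It is also proved in Appendix B.

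**Lemma 3 (Approximate Conservation of Energy).** *Suppose that, for $m_0\le m\le m_1$, the numbers $b_m^2>0$ and $V_m$ are values of polynomials in $m$ of degree at most $B$. For $m_0<m\le m_1$ put*
$$\kappa_m=\sqrt{b_m/b_{m-1}},\qquad\omega_m=V_m/\sqrt{b_{m-1}b_m}.$$
*Assume that $\kappa_m,\kappa_m^{-1},|\omega_m|\le B$, and that $|\omega_m|\le1$ for all but at most $B$ indices. Then, for every real solution $y$, the quantities*
$$E_m(y)=b_m(y_m^2+y_{m+1}^2),\qquad m_0\le m\le m_1,$$
*agree up to a factor that depends only on $B$.*

### B. The Solutions of the Limiting Moment Problem

Let $\zeta_m$ be the vectors $\xi_m$ of the infinite matrix (4). Thus
$$\zeta_0=(1,0)^{\mathsf T},\qquad\zeta_1=(0,1)^{\mathsf T},\qquad\zeta_{m+2}=-(\beta_m/\beta_{m+1})\,\zeta_m.$$
We estimate them by Berezanskii's log-concavity argument (see [8]). Since $\beta_m\beta_{m+2}\le\beta_{m+1}^2$, we have $\beta_{m+2}|\zeta_{m+2}|^2\le\beta_m|\zeta_m|^2$. For $m\ge1$ it follows that
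$$|\zeta_m|^2\le\frac{\beta_1}{\beta_m}=\prod_{i=1}^r\Bigl(\frac{r+i}{rm+i}\Bigr)^{1/2}\le\Bigl(\frac2{m+1}\Bigr)^{r/2}.\tag{8}$$
This is summable for $r\ge3$. Hence the moment problem is indeterminate, and the product
$$\mathcal N_r(z)=T(\zeta_0)T(\zeta_1)T(\zeta_2)\cdots$$
converges to a matrix of determinant one.

A *Pick function* is a holomorphic function on the upper half-plane with non-negative imaginary part.

**Proposition 1 (Nevanlinna's Parametrization [8, Ch. 3], [9]).** *The elements of $\mathcal M_r$ are exactly the measures represented by $\mathcal N_r(z)(\psi(z),1)^{\mathsf T}$, where $\psi$ is a Pick function, together with the measure represented by $\mathcal N_r(z)(1,0)^{\mathsf T}$, which corresponds to $\psi=\infty$.*

In the notation of [8], the rows of $\mathcal N_r$ are $(C,A)$ and $(-D,-B)$, and the parameter is $-1/\psi$.

**Definition 2 (Strings).** A *string* of length $L+1$ is a sequence $\eta=(\eta_1,\dots,\eta_{L+1})$ in $\mathbb R^2$ in which consecutive vectors are linearly independent. We put
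$$u_\eta(z)=T(\eta_1)\cdots T(\eta_L)R\,\eta_{L+1}.$$

## IV. Universality at a Pure State

Throughout this section, $\rho=|0\rangle\langle0|$ is a qubit state.

### A. Tuning a Kernel to a String

Fix $L\ge1$. Let $\Omega_L$ consist of the pairs $p=(x,w)$, where $0<x_1<\dots<x_{L+1}<1$ and $w$ is a real polynomial of degree at most $L$ satisfying
$$\sqrt{r!}\;t^{r/2+1}|w(t)|<\tfrac12(1-t)^{r/2}\qquad\text{for }0\le t\le x_{L+1}.\tag{9}$$
This is a non-empty open subset of $\mathbb R^{2L+2}$. Let $h_p$ be the kernel of (1) with
$$g(t)=\prod_{j=1}^{L+1}(1-t/x_j),\qquad v(t)=t^{r+1}g(t)w(t).$$
It acts on $r+2L+2$ copies and has leading term $H_r$.

**Proposition 2 (Simultaneous Resonance).** *Let $p^*=(x^*,w^*)\in\Omega_L$, and let $\eta$ be a string of length $L+1$. There are parameters $p_n\to p^*$ such that $\mathcal L_n(h_{p_n})$ converges weakly to a probability measure $\mu_{r,\eta}$ represented by $\mathcal N_ru_\eta$.*

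*Proof.* Constants may depend on $r$, $p^*$ and $\eta$, and $n$ is taken large. We write $X\asymp Y$ when $X/Y$ lies between two positive constants. Put $\Gamma=n^{r/2-1}$, so that $\Gamma\ge n^{1/2}$.

*Step 1: Weak links.* Let $K_0=-1$ and $K_j=\lfloor nx_j^*/r\rfloor$ for $1\le j\le L+1$. We vary the parameters
$$s=(s_1,\dots,s_L)\in[n^{-r},n^{-1/8}]^L,\qquad w\in\mathcal B,$$
where $\mathcal B$ is a small closed ball about $w^*$ on which (9) holds with $x=x^*$. The estimates in Steps 1–3 are uniform in $(s,w)$.

Put $s_{L+1}=0$, and define $g$ by
$$g^{[n-r]}(t)=G(t):=\prod_{j=1}^{L+1}\Bigl(1-\frac{t}{r(K_j+s_j)}\Bigr).$$
On polynomials of degree at most $L+1$, the linear map $g\mapsto g^{[n-r]}(n\,\cdot)$ is the identity plus $O(1/n)$. Hence $g$ is well defined, $g(0)=1$, and $g$ has simple real zeros $x_j=x_j^*+O(1/n)$. We study the kernel with parameter $(x,w)$.

Because $s_{L+1}=0$, the matrix (3) decouples after the site $M=K_{L+1}$. Let $J$ be its restriction to the sites $0,\dots,M$, and divide these sites into the blocks
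$$I_j=\{K_j+1,\dots,K_{j+1}\},\qquad0\le j\le L.$$
The links $K_1,\dots,K_L$ between blocks are called *weak*, and the links inside blocks are called *strong*. With $d_m=\min_{j\ge1}|m-K_j|$, equation (3) gives
$$b_{K_j}\asymp s_j\Gamma\quad(1\le j\le L),\qquad b_m\asymp(m+1)^{r/2}d_m/n\quad\text{on strong links}.\tag{10}$$

*Step 2: Estimates inside the blocks.* Write $t=rm/n$. For bounded $i$, we have $|(rm)_i/(n)_i-t^i|\le Ct^{i-1}/n$. Since $t^{r+1}$ divides $v$,
$$|V_m-n^{r/2}v(t)|\le Cm^{r/2}/n.$$
In particular, next to each weak link $K=K_j$,
$$b_{K-1}\asymp b_{K+1}\asymp\Gamma,\qquad|V_K|+|V_{K+1}|\le C\Gamma.\tag{11}$$

Suppose that the links $m-1$ and $m$ are both strong. Then
$$\sqrt{b_{m-1}b_m}=\frac{n^{r/2}(t(1-t))^{r/2}|G(rm)|}{\sqrt{r!}}\Bigl(1+O\bigl(m^{-1}+d_m^{-1}\bigr)\Bigr),\qquad|g(t)|\le|G(rm)|\Bigl(1+\frac C{d_m}\Bigr).$$
Together with (9) and (10), these estimates give $|\omega_m|\le\frac12+C/m+C/d_m$ and $\kappa_m\asymp1$. Lemma 3 therefore applies to the strong links of each block.

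By (10), the sum of $1/b_m$ over the strong links of $I_j$ is $O(1)$ for $j=0$ and $O(\Gamma^{-1}\log n)$ for $j\ge1$. Lemma 3 and (11) now show that every solution $y$ satisfies, for $1\le j\le L$,
$$\sum_{m\in I_j}y_m^2\le C\log n\,\bigl(y_{K_j+1}^2+y_{K_j+2}^2\bigr),\qquad\sum_{m\in I_{j-1}}y_m^2\le C\Gamma\bigl(y_{K_j-1}^2+y_{K_j}^2\bigr).\tag{12}$$

In the first block, $\xi_m\to\zeta_m$ for each fixed $m$. Lemma 3 also gives, for $m_0\ge1$,
$$\sum_{m_0\le m\le K_1}|\xi_m|^2\le C\bigl(m_0^{1-r/2}+\Gamma^{-1}\log n\bigr).$$
Define the *weights* $W_j=\sum_{m\in I_j}|\xi_m|^2$. Then $W_0\le C$, and (7) yields
$$\prod_{m\in I_0}T(\xi_m)\to\mathcal N_r.\tag{13}$$

*Step 3: Rotation angles.* By (6), each step from $\xi_m$ to $\xi_{m+1}$ turns counterclockwise through an angle in $(0,\pi)$. For $1\le j\le L+1$, let $\theta_j(s,w)$ be the total angle turned from $\xi_0$ to $\xi_{K_j+1}$. It is continuous in $(s,w)$.

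Let $g^*$ be the polynomial associated with $x^*$, and put
$$\alpha(t)=\frac{(t(1-t))^{r/2}|g^*(t)|}{\sqrt{r!}},\qquad v_w(t)=t^{r+1}g^*(t)w(t).$$
We claim that, uniformly in $(s,w)$,
$$\frac{\theta_j(s,w)}n\to\Theta_j(w):=\frac1r\int_0^{x_j^*}\arccos\Bigl(-\frac{v_w(t)}{2\alpha(t)}\Bigr)dt.\tag{14}$$

Up to $O(1)$, the number $\theta_j/\pi$ counts the sign changes of $P_0,\dots,P_{K_j+1}$. By Sturm's theorem, this is the number of positive eigenvalues of $J$ restricted to the sites $0,\dots,K_j$.

Cut that matrix into pieces of a fixed length $l$. Each cut has rank at most two, so the count changes by $O(n/l)$. After division by $n^{r/2}$, the piece at position $rm\approx nt$ is uniformly close to the tridiagonal Toeplitz matrix with eigenvalues
$$v_w(t)+2\alpha(t)\cos\frac{\pi i}{l+1},\qquad1\le i\le l.$$
Outside any fixed neighbourhood of the zeros of $\alpha$, the piece thus has $\frac l\pi\arccos(-v_w/2\alpha)+O(1)$ positive eigenvalues for large $n$. Letting $n\to\infty$, then shrinking the neighbourhood and letting $l\to\infty$, proves (14).

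Next we show that the derivative of $\Theta=(\Theta_1,\dots,\Theta_{L+1})$ at $w^*$ is invertible. Set $\Theta_0=0$ and $x_0^*=0$. The derivative of $\Theta_{j+1}-\Theta_j$ in a direction $\dot w$ is the integral of $\dot w$ over $(x_j^*,x_{j+1}^*)$ against a bounded weight of constant sign. If all $L+1$ integrals vanish, then $\dot w$ has $L+1$ zeros, and hence $\dot w=0$. We may therefore shrink $\mathcal B$ so that $\Theta$ maps it homeomorphically onto a neighbourhood of $\Theta(w^*)$.

*Step 4: A fixed point.* Choose $\theta_j^\circ$ congruent to $\arg\eta_j$ modulo $\pi$, with $|\theta_j^\circ-n\Theta_j(w^*)|\le\pi$. Consider the map
$$w\mapsto\Theta^{-1}\Bigl(\Theta(w)-\frac{\theta(s,w)-\theta^\circ}n\Bigr),\qquad s_j\mapsto\Bigl[\frac{s_jW_j(s,w)}{|\eta_j|^2}\Bigr],$$
where $[\,\cdot\,]$ denotes the nearest point of $[n^{-r},n^{-1/8}]$. By (14), the argument of $\Theta^{-1}$ is $\Theta(w^*)+o(1)$. The map is thus a continuous self-map of a compact convex set, and it has a fixed point by Brouwer's theorem.

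From now on we work at this fixed point, which defines $p_n$. There $w=w^*+o(1)$, so $p_n\to p^*$. Also $\theta=\theta^\circ$, which means that
$$\xi_{K_j+1}\ \text{is parallel to}\ \eta_j,\qquad1\le j\le L+1.\tag{15}$$
For each $1\le j\le L$, one of the following holds:

- (a) $W_j=|\eta_j|^2$;
- (b) $s_j=n^{-r}$ and $W_j<|\eta_j|^2$;
- (c) $s_j=n^{-1/8}$ and $W_j>|\eta_j|^2$.

*Step 5: Each block contributes one vector of the string.* We prove by induction on $j=1,\dots,L$ that (a) holds for large $n$, and that
$$\sum_{m\in I_j}\det(\xi_m,\eta_j)^2\to0.\tag{16}$$
Put $K=K_j$ and $y_m=\det(\xi_m,\eta_j)$. This is a solution, and $y_{K+1}=0$ by (15). From the preceding block we need the bounds
$$W_{j-1}\le C,\qquad\sum_{m\in I_{j-1}}y_m^2\ge c>0.\tag{17}$$
For $j=1$ they hold because $W_0\le C$ and $(\xi_0,\xi_1)$ tends to a basis. For $j\ge2$, the induction hypothesis gives $\sum_{m\in I_{j-1}}\xi_m\xi_m^{\mathsf T}\to\eta_{j-1}\eta_{j-1}^{\mathsf T}$. The bounds then follow from $\det(\eta_{j-1},\eta_j)\ne0$.

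Equation (5) at the site $K+1$, with (10), (11) and (17), gives $|y_{K+2}|\le Cs_j|y_K|\le Cs_j$. By the first bound in (12), the sum in (16) is at most $Cs_j^2\log n$, which tends to zero.

To exclude (b), use (6) to get
$$1\le b_K|\xi_K||\xi_{K+1}|\le Cs_j\Gamma\sqrt{W_{j-1}W_j}.$$
This is incompatible with $s_j=n^{-r}$ and bounded $W_j$.

To exclude (c), note that (5) at the site $K$ gives $|y_{K-1}|\le C|y_K|$. The second bound in (12), combined with (17), then gives $|y_K|\ge c\,\Gamma^{-1/2}$. By (6) and (15), we have $b_K|y_K||\xi_{K+1}|=|\eta_j|$. Therefore
$$|\xi_{K+1}|\le\frac C{s_j\Gamma^{1/2}},\qquad|\xi_{K+2}|\le C\bigl(|\xi_{K+1}|+s_j\bigr),$$
where the second inequality uses (5) at the site $K+1$. Applying (12) to both coordinates of $\xi$, we obtain
$$W_j\le C\log n\,\bigl(s_j^{-2}\Gamma^{-1}+s_j^2\bigr).$$
For $s_j=n^{-1/8}$ the right side is $O(n^{-1/4}\log n)$, so (c) is impossible. This completes the induction.

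*Step 6: The limit.* For $m\in I_j$ with $j\ge1$, let $\xi'_m$ be the orthogonal projection of $\xi_m$ onto the line spanned by $\eta_j$. By (a), (16) and the Cauchy–Schwarz inequality,
$$\sum_{m\in I_j}\|\xi_m\xi_m^{\mathsf T}-\xi'_m\xi_m'^{\mathsf T}\|\to0,\qquad\sum_{m\in I_j}\xi'_m\xi_m'^{\mathsf T}\to\eta_j\eta_j^{\mathsf T}.$$
The vectors $\xi'_m$ are parallel, so $\prod_{m\in I_j}T(\xi'_m)=\mathbb I-zR\sum_{m\in I_j}\xi'_m\xi_m'^{\mathsf T}$. By (7), it follows that $\prod_{m\in I_j}T(\xi_m)\to T(\eta_j)$.

Combine this with (13), Lemma 2 and the case $j=L+1$ of (15). The laws $\mathcal L_n(h_{p_n})$ are then represented by vectors converging to $\mathcal N_ru_\eta$. Their second moments tend to one, so they converge weakly as claimed. $\blacksquare$

### B. One Kernel for Infinitely Many Sample Sizes

Let $d_{\mathrm L}$ denote the Lévy distance, which metrizes weak convergence.

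**Lemma 4 (Removing the Dependence on $n$).** *Given finitely many strings of length $L+1$, there is a dense $G_\delta$ set of $p\in\Omega_L$ for which $\operatorname{Lim}(h_p)$ contains $\mu_{r,\eta}$ for each of these strings.*

*Proof.* For a string $\eta$ and an integer $N\ge r+2L+2$, consider the set
$$\bigcup_{n\ge N}\bigl\{p\in\Omega_L:\ d_{\mathrm L}(\mathcal L_n(h_p),\mu_{r,\eta})<1/N\bigr\}.$$
It is open because $\mathcal L_n(h_p)$ is continuous in $p$, and it is dense by Proposition 2. Intersect these sets over $N$ and $\eta$, and apply Baire's theorem. $\blacksquare$

**Theorem 1 (Limit Laws Fill the Solution Set of the Moment Problem).** *Let $r\ge3$, and let $\rho=|0\rangle\langle0|$ on $\mathbb C^2$.*

1. *Every kernel $h$ with leading term $H_r$ satisfies $\operatorname{Lim}(h)\subseteq\mathcal M_r$.*
2. *For every $\varepsilon>0$, there is a kernel $h$ with leading term $H_r$ such that every $\mu\in\mathcal M_r$ is within Lévy distance $\varepsilon$ of an element of $\operatorname{Lim}(h)$.*

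*Proof.* Part 1 follows from Lemma 1 and (4).

For part 2, call a Pick function *elementary* if it has the form
$$\psi(z)=\sum_{i=1}^L\frac{c_i}{\lambda_i-z},$$
with $c_i>0$ and distinct real $\lambda_i$. Every Pick function, and also $\infty$, is a pointwise limit of elementary ones. To see this, discretize the measure in the integral representation. A constant $c\ne0$ is the limit of $c\lambda/(\lambda-z)$ as $c\lambda\to+\infty$, and $z$ is the limit of $\frac{\lambda^2}2\bigl(\frac1{\lambda-z}+\frac1{-\lambda-z}\bigr)$. The values $0$ and $\infty$ are obtained by scaling.

By Proposition 1, the measures with elementary parameters are therefore dense in $\mathcal M_r$. The set $\mathcal M_r$ is tight, so finitely many of them form an $\varepsilon$-net. After adding poles with small residues, we may assume that they all have the same number $L$ of poles.

Write one of these parameters as $\psi=\gamma F_\nu$, where $\gamma>0$ and $\nu$ is a probability measure with $L$ atoms. Let $\xi_0,\dots,\xi_L$ be the vectors of the Jacobi matrix of $\nu$, and put $\Delta=\operatorname{diag}(\gamma^{-1/2},\gamma^{1/2})$. We have
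$$\Delta^{-1}R=R\Delta,\qquad\Delta^{-1}T(\xi)\Delta=T(\Delta\xi).$$
By (6), the vectors $\eta_j=\Delta\xi_{j-1}$ form a string. By Lemma 2, $u_\eta$ is proportional to $\Delta^{-1}(F_\nu,1)^{\mathsf T}$, and hence to $(\psi,1)^{\mathsf T}$. Each measure in the net is thus of the form $\mu_{r,\eta}$, and Lemma 4 completes the proof. $\blacksquare$

**Corollary 1 (Approximating Every Standardized Law).** *For every $\varepsilon>0$ and all sufficiently large $r$, there is a qubit kernel $h$, degenerate of order $r$ at $|0\rangle\langle0|$, with the following property. Every law with mean zero and variance one is within Lévy distance $\varepsilon$ of a subsequential limit law of*
$$\frac{U_n(h)-f(\rho)\mathbb I}{\sqrt{\operatorname{Var}_{\rho^{\otimes n}}U_n(h)}}.$$

*Proof.* The laws with mean zero and variance one form a tight set. This set has a finite $\varepsilon/2$-net consisting of laws of the same kind, each with exactly $L+2$ atoms, for some common $L\ge1$.

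Let $\nu$ belong to the net. Its Jacobi matrix has $V_0=0$ and $b_0=1$, so $\xi_0=\zeta_0$ and $\xi_1=\zeta_1$. By Lemma 2, $\nu$ is represented by $T(\zeta_0)T(\zeta_1)u_\eta$, where $\eta=(\xi_2,\dots,\xi_{L+2})$.

By (7) and (8), $\mathcal N_r\to T(\zeta_0)T(\zeta_1)$ as $r\to\infty$. Hence $\mu_{r,\eta}\to\nu$. For large $r$, we have $d_{\mathrm L}(\mu_{r,\eta},\nu)<\varepsilon/2$ for every $\nu$ in the net. Apply Lemma 4, and recall that $n^r\operatorname{Var}U_n(h_p)\to1$. $\blacksquare$

**Remark 1 (Consequence for Error Probabilities).** Apply Corollary 1 to two standardized two-point laws, one with nearly all its mass at a positive point and one with nearly all its mass at a negative point. For any $\delta>0$, this gives one unbiased estimator that overestimates with probability above $1-\delta$ for infinitely many $n$, and underestimates with probability above $1-\delta$ for infinitely many others. Its variance is exactly $1/(n)_r$ for all $n$.

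**Remark 2 (Comparison with [6] and [7]).** Ashhab et al. [6] showed that even and odd Fock-space truncations of the squeezing operator of order $r\ge3$ select two different self-adjoint extensions. Fischer, Burgarth and Lonigro [7] obtained a one-parameter family of extensions by removing a diagonal regularization along suitable sequences. In Proposition 1, the self-adjoint extensions of the Jacobi operator correspond to constant $\psi\in\mathbb R\cup\{\infty\}$. Theorem 1 approximates every Pick function, and it does so with a fixed kernel, whose matrices (3) cannot be chosen separately for each $n$.

## V. A Dichotomy for Arbitrary States

For the maximally mixed state we use the following result.

**Proposition 3 (Tracial Central Limit Theorem [5, Theorem 1]).** *Let $A_1,\dots,A_q$ be centred Hermitian matrices in a tracial state, and put $\widetilde A=n^{-1/2}\sum_{i=1}^nA^{(i)}$. Every self-adjoint non-commutative polynomial in $\widetilde A_1,\dots,\widetilde A_q$ converges in distribution.*

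**Theorem 2 (When a Limit Theorem Holds).** *Let $\rho$ be a state on $\mathbb C^d$, with $d\ge2$, and let $r\ge1$.*

1. *If $r\le2$ or $\rho=\mathbb I/d$, then $\mathcal L_n(h)$ converges weakly for every kernel $h$ that is degenerate of order $r$ at $\rho$.*
2. *Otherwise, there is a kernel $h$ on $r+1$ copies, degenerate of order $r$ at $\rho$, for which $\operatorname{Lim}(h)$ is infinite.*

*Proof of part 1.* This part is a short consequence of [2] and [5]. If $r\le2$, Lemma 1 gives $\mathfrak m_{2p}^{1/2p}\le Cp$. Carleman's criterion then shows that the moments determine the limit.

Now let $\rho=\mathbb I/d$. By polarization, $H$ is a real linear combination of operators $A^{\otimes r}$ with $A$ Hermitian and traceless. For one such $A$, the operators $A^{(i)}$ commute and are independent. Newton's identities and the law of large numbers show that $n^{r/2}U_n(A^{\otimes r})$ equals a fixed real polynomial in $\widetilde A$, up to $o(1)$ in $L^2$. The Hoeffding terms of order above $r$ also contribute $o(1)$ in $L^2$.

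In a tracial state, Duhamel's formula gives $|\langle e^{itX}\rangle-\langle e^{itY}\rangle|\le|t|\,\|X-Y\|_{L^2}$ for Hermitian $X$ and $Y$. The errors therefore do not affect the limit, and Proposition 3 applies.

*Proof of part 2.* Choose orthonormal eigenvectors $|0\rangle,|1\rangle$ of $\rho$ with eigenvalues $p_0>p_1\ge0$, and fix an irrational $x\in(p_1,p_0)$. Let $h$ be the kernel of (1) with $g(t)=x-t$ and $v=0$. It acts on $r+1$ copies and is degenerate of order $r$. Formula (2) remains valid.

Fix $0<s<1/2$. The positive constants below do not depend on $s$. Since $x$ is irrational, there are infinitely many $n\equiv r\pmod{2r}$ for which
$$x(n-r)/r\ \bmod2\ \in[s/2,s].$$
We let $n\to\infty$ along these values.

*Step 1: Reduction to Jacobi matrices.* Work in an eigenbasis of $\rho$. Fix the positions and values of all letters other than $0$ and $1$, and consider the span of the words with $n_0$ zeros and $n_1\le n_0$ ones. The state $\rho^{\otimes n}$ is a multiple of the identity on this space. By the representation theory of $SU(2)$, the kernel of $\mathsf S^\dagger$ in it has dimension
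$$\binom{n_0+n_1}{n_1}-\binom{n_0+n_1}{n_1-1},$$
which is a fraction $1-n_1/(n_0+1)$ of the whole.

A unit vector in this kernel generates a spin chain, on which $\mathsf S|i\rangle=\sqrt{(i+1)(n_0-n_1-i)}\,|i+1\rangle$ and $\mathsf N|i\rangle=(n_1+i)|i\rangle$. In that vector, the law of $n^{r/2}U_n$ is the spectral measure $\mu_{n_0,n_1}$ at site $0$ of the matrix $J$ with zero diagonal and
$$b_m=\frac{n^{r/2}\sqrt{(n_0-n_1-rm)_r}}{(n)_r}\binom{rm+r}r^{1/2}\frac{|x(n-r)-n_1-rm|}{n-r}.$$
If $\pi_n(n_0,n_1)$ is the multinomial probability of these counts, we conclude that
$$\mathcal L_n(h)\ \ge\ \sum_{n_0\ge n_1}\pi_n(n_0,n_1)\Bigl(1-\frac{n_1}{n_0+1}\Bigr)\mu_{n_0,n_1}.\tag{18}$$

Fix $\delta>0$ smaller than half the distance from $x$ to $\{p_0,p_1\}$. Call $(n_0,n_1)$ *good* if
$$n_1\equiv0,\quad n_0\equiv r\pmod{2r},\qquad|n_i/n-p_i|\le\delta\quad(i=0,1).$$
The pair $(n_1,\,n-n_0-n_1)$ modulo $2r$ is a random walk on a group of order $4r^2$, with holding probability $p_0>0$. It converges to the uniform law on a subgroup. Its probability of being zero therefore has a limit of at least $1/(4r^2)$. By the law of large numbers, the good pairs carry total weight at least $c$ in (18).

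*Step 2: One weak link.* For a good pair, we have
$$n_0-n_1=rM,\qquad\frac{x(n-r)-n_1}r=K+s',$$
with $M$ odd, $K$ even and $s'\in[s/2,s]$. Moreover $K\asymp M-K\asymp n$. The sites are $0,\dots,M$. With $\Gamma=n^{r/2-1}$ as before,
$$b_K\asymp s\Gamma,\qquad b_m\asymp(m+1)^{r/2}\Bigl(\frac{M-m}n\Bigr)^{r/2}\frac{|m-K|}n\quad(0\le m<M,\ m\ne K).$$
Thus $b_0\asymp b_{M-1}\asymp1$ and $b_{K\pm1}\asymp\Gamma$. Since $r\ge3$, we also have $\sum_{m\ne K}1/b_m\le C$. Lemma 3 applies on each side of the link $K$.

As the diagonal vanishes, $P$ is supported on the even sites and $Q$ on the odd sites. To the left of the weak link, $E_m(P)\asymp E_m(Q)\asymp1$. Across it, (5) gives
$$P_{K+2}=-\frac{b_K}{b_{K+1}}P_K,\qquad Q_{K+1}=-\frac{b_{K-1}}{b_K}Q_{K-1}.$$
To its right, we therefore have $E_m(P)\asymp s^2$ and $E_m(Q)\asymp s^{-2}$. It follows that
$$\sum_{m=0}^MP_m^2\le C,\qquad\sum_{m=0}^MQ_m^2\le Cs^{-2},\qquad Q_M^2\ge cs^{-2}.$$

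*Step 3: Mass at the scale $s$.* Because $M$ is odd, $Q_{M+1}=0$. Together with $P_{-1}=0$ and (6), this shows that $J$ is invertible and
$$(J^{-1})_{ij}=P_{\min(i,j)}Q_{\max(i,j)}.$$
The Hilbert–Schmidt norm of $J^{-1}$ is thus at most $C/s$. So $\mu_{n_0,n_1}$ is supported on $|\lambda|\ge c_1s$. On the other hand,
$$\int\lambda^{-2}\,d\mu_{n_0,n_1}(\lambda)=\sum_{m=0}^MQ_m^2\ge cs^{-2}.$$
For $C_1=\sqrt{2/c}$, the region $|\lambda|>C_1s$ contributes at most half of this lower bound. Hence $\mu_{n_0,n_1}$ gives mass at least $cc_1^2/2$ to the closed set
$$A_s=\{\lambda:\ c_1s\le|\lambda|\le C_1s\}.$$

By (18) and tightness, some $\mu^{(s)}\in\operatorname{Lim}(h)$ satisfies $\mu^{(s)}(A_s)\ge c_2$, with $c_2>0$ independent of $s$. Choose a sequence of values of $s$ for which the sets $A_s$ are disjoint. One probability measure can equal $\mu^{(s)}$ for at most $1/c_2$ of these values. Therefore $\operatorname{Lim}(h)$ is infinite. $\blacksquare$

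**Remark 3 (Comparison with [1] and [2]).** Our examples are consistent with the variance hierarchy of [1] and with the moment theorem of [2]. They show that neither can be strengthened to a general limit theorem once $r\ge3$, even under the full-rank assumption of [1]. By the uniqueness theorem of [1], the difficulty cannot be avoided by choosing another unbiased permutation-invariant observable.

## VI. Conclusion

For degeneracy of order at least three, convergence in distribution fails for some kernel at every state except the maximally mixed one. At a pure qubit state, and for the leading term $H_r$, the limit laws of the kernels are dense in the whole solution set of the moment problem. A single kernel can approximate that set to any prescribed accuracy.

The kernels of Theorem 1 come from a category argument and act on a number of copies that depends on the accuracy. We do not estimate how often a given law is approached. For full-rank states we have proved that infinitely many limit laws occur, but we do not know whether the analogue of Theorem 1 holds.

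## Appendix A: Proof of Lemma 1

Write $U_n(h_i)$ as $1/(n)_i$ times a sum over ordered tuples of $i$ distinct copies. Expand the $p$-th moment, and consider the terms whose factors have orders $i_1,\dots,i_p\ge r$.

If some copy occurs in exactly one factor, the expectation vanishes, because that factor is centred on this copy. A non-zero term therefore involves at most $\frac12\sum_ai_a$ copies. Including the normalization, these terms contribute
$$O\bigl(n^{(rp-\sum_ai_a)/2}\bigr).$$
Only the terms with $i_1=\dots=i_p=r$, in which every copy used occurs exactly twice, survive in the limit. They are indexed by pairings of the $rp$ tensor slots. Each pairing contributes the expectation of a product of $p$ copies of $H$, which has modulus at most $\|H\|^p$. Counting the pairings gives the stated bound. $\blacksquare$

## Appendix B: Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Let $\mu$ be the spectral measure and let $y=(J-z)^{-1}e_0$. Extend $y$ by $y_{-1}=-1$ and $y_{M+1}=0$. Then $y_0=F_\mu(z)$, and
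$$b_{m-1}y_{m-1}+V_my_m+b_my_{m+1}=zy_m,\qquad0\le m\le M.$$
By (6), there are unique vectors $c_m\in\mathbb C^2$, for $0\le m\le M+1$, such that $y_{m-1}=\xi_{m-1}^{\mathsf T}c_m$ and $y_m=\xi_m^{\mathsf T}c_m$. In particular, $c_0=(F_\mu(z),1)^{\mathsf T}$, and $c_{M+1}$ is proportional to $R\xi_{M+1}$.

The recurrences for $y$ and $\xi$ give
$$\xi_m^{\mathsf T}(c_{m+1}-c_m)=0,\qquad b_m\xi_{m+1}^{\mathsf T}(c_{m+1}-c_m)=zy_m.$$
Since $b_m\xi_{m+1}^{\mathsf T}R\xi_m=1$, we obtain $c_{m+1}-c_m=zy_mR\xi_m$. Substituting $y_m=\xi_m^{\mathsf T}c_{m+1}$ gives $c_m=T(\xi_m)c_{m+1}$. Iterating proves the lemma. $\blacksquare$

*Proof of Lemma 3.* Both $\kappa_m^4$ and $\omega_m^4$ are rational functions of $m$ of bounded degree, and $V_m$ changes sign a bounded number of times. The sequences $\kappa_m$ and $\omega_m$ therefore split into a bounded number of monotone pieces. Being bounded, they have total variation at most $C(B)$.

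Put $Y_m=\sqrt{b_m}\,(y_m,y_{m+1})^{\mathsf T}$, so that $E_m(y)=|Y_m|^2$. Equation (5) becomes
$$Y_m=\begin{pmatrix}0&\kappa_m\\-\kappa_m^{-1}&-\omega_m\end{pmatrix}Y_{m-1}.$$
This matrix and its inverse have bounded norm. Direct substitution shows that it preserves the quadratic form
$$q_m(X)=\kappa_m^{-1}X_1^2+\omega_mX_1X_2+\kappa_mX_2^2.$$

When $|\omega_m|\le1$, the form $q_m$ is comparable to $|X|^2$, with constants depending only on $B$. Along a run of such indices, and for $y\neq0$,
$$\Bigl|\log\frac{q_{m+1}(Y_{m+1})}{q_m(Y_m)}\Bigr|=\Bigl|\log\frac{q_{m+1}(Y_m)}{q_m(Y_m)}\Bigr|\le C(B)\bigl(|\kappa_{m+1}-\kappa_m|+|\omega_{m+1}-\omega_m|\bigr).$$
Summing shows that $|Y_m|$ changes by a bounded factor along each run. There are at most $B+1$ runs and at most $B$ remaining steps, each of which also changes $|Y_m|$ by a bounded factor. $\blacksquare$
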